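\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{question}[theorem]{Question}
\newtheorem{example}[theorem]{Example}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Pol}{\mathcal{P}}

\title{Close Company: Optimal Block Kaczmarz Algorithms\\ for Continuous Data without Preprocessing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Block Kaczmarz methods solve least-squares problems a few rows at a time. With uniform sampling they converge to a biased, weighted solution, and even with determinantal sampling they slow down polynomially with the condition number. We remove both defects for continuous problems whose Gram kernel is spectrally equivalent to a Sobolev kernel, as are Mat\'ern kernels and ReLU neural tangent kernels. The idea is to draw rows in spatial clusters, chosen without looking at the data. With $n$ unknowns and $k$ rows per block, unmodified block Kaczmarz then converges at the optimal rate $\Theta(k/n)$, whereas determinantal sampling gives $O((k/n)^\beta)$ with $\beta$ arbitrarily large. For inconsistent problems, we show that gradually widening the clusters removes the bias. The resulting algorithm stores two vectors and one block of constant size, and after $O(T)$ rows its expected loss is within a factor $1+O(n/T)$ of the least-squares optimum, up to an exponentially small term. This rate cannot be improved even with unlimited preprocessing and memory. The same argument gives minimax rates for one-pass kernel regression at every noise level and extends to nonlinear models.
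\end{abstract}

\section{Introduction}
Let $\Omega=[0,1]^d$. We study the semi-infinite least-squares problem
\begin{equation}\label{eq:ls}
\min_{x\in\R^n}\ \norm{Ax-b}^2=\int_\Omega\big(a(s)^\top x-b(s)\big)^2\,ds ,
\end{equation}
with solution $x^*$ and residual $r=b-Ax^*$. The data are available only through \emph{row access}. A query at $s$ returns the row $a(s)$ and a label $y$, equal to $b(s)$ plus fresh independent noise of mean zero and variance $\varsigma^2\ge0$. The function $b\in L^2(\Omega)$ is arbitrary.

Problem \eqref{eq:ls} defines the natural gradient direction when a neural network is fitted to a function, with $a(s)$ the parameter gradient of the network at the input $s$. In this application $n$ is too large for an $n\times n$ matrix to be stored, the singular values of $A$ decay quickly, and $A$ changes after every parameter update. For these reasons Goldshlager, Hu, and Lin \cite{GHL} asked whether a variant of block Kaczmarz can solve inconsistent systems with $k\ll n$ rows at a time and no preprocessing.

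\subsection{Notation}
We view $A$ as an operator into $L^2=L^2(\Omega)$ with singular values $\sigma_1\ge\sigma_2\ge\cdots$, and set $K=AA^*$ and $\Sigma=A^*A$. For a list $S$ of points, $A_S$ and $y_S$ collect the corresponding rows and labels. We write $\norm{f}_W^2=\ip{f}{Wf}$, and $\preceq$ denotes the semidefinite order.

Fix $\tau>d/2$ and an integer $\nu>\tau$. Let $\Pol$ be the polynomials of degree less than $\nu$ on $\R^d$, and put
\[
q=\dim\Pol+1,\qquad \beta=2\tau/d>1,\qquad \gamma=4^{-\tau},\qquad n_j=2^{dj},\qquad \mu_j=\gamma^j=n_j^{-\beta}.
\]
The space $H^\tau$ consists of the restrictions to $\Omega$ of functions with $\int(1+|\xi|^2)^\tau|\hat u|^2<\infty$, with the quotient norm. If $\iota:H^\tau\to L^2$ is the inclusion, the Sobolev kernel operator is $K_0=\iota\iota^*\preceq I$. It satisfies
\begin{equation}\label{eq:K0}
\norm{f}_{K_0}=\sup_{\norm{u}_{H^\tau}\le1}\ip{f}{u},\qquad
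\ip{f}{(I+K_0/\mu)^{-1}f}=\min_u\ \norm{f-u}^2+\mu\norm{u}_{H^\tau}^2,
\end{equation}
and its $i$th eigenvalue is of order $i^{-\beta}$ \cite{ET}.

The letters $c$ and $C$ denote positive constants that may change between occurrences. They depend only on $d,\tau,\nu$, the constant $C_0$ of Definition~\ref{def:ell}, and the window shape $\phi$ of Section~\ref{sec:overview}. The symbol $\asymp$ denotes two-sided bounds with such constants.

\subsection{Randomized Block Kaczmarz}
Given a random block $S$ of $k$ points and $\lambda\ge0$, a block Kaczmarz step is
\begin{equation}\label{eq:rbk}
x\leftarrow x+A_S^\top M\,(y_S-A_Sx),\qquad M=(A_SA_S^\top+\lambda kI)^+ .
\end{equation}
This is RBK when $\lambda=0$ \cite{NT} and ReBlocK when $\lambda>0$ \cite{GHL}. Set $P(S)=A_S^\top MA_S$, $\overline P=\E P(S)$, and $\alpha=\lambda_{\min}(\overline P)$. For a consistent, noiseless problem, the inequality $P(S)^2\preceq P(S)$ gives
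\[
\E\norm{x_T-x^*}^2\le(1-\alpha)^T\norm{x_0-x^*}^2 .
\]
The identity $\E x_T-x^*=(I-\overline P)^T(x_0-x^*)$ shows that $1/\alpha$ is the true time scale.

For inconsistent problems, \cite{GHL} proves that averaged iterates converge to a weighted least-squares solution. Uniform sampling needs no preprocessing but leaves a bias. Sampling from a determinantal point process (DPP) has no bias but requires access to all of $A$. DPP sampling is also the usual benchmark for speed. Yet when $\sigma_i^2\asymp i^{-\beta}$ it needs order $k(n/k)^\beta$ rows per digit of accuracy (Proposition~\ref{prop:limits}), far more than the $n$ rows that suffice for an ideally conditioned problem. This suggests a sharper form of the question in \cite{GHL}.

\begin{center}\fbox{\parbox{0.93\textwidth}{
\begin{question}\label{q:main}
Can a method with small blocks, linear memory, and no preprocessing solve an ill-conditioned, inconsistent problem \eqref{eq:ls} with as few rows as a method that knows $A$ in advance?
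\end{question}}}\end{center}

\subsection{Elliptic Data}
We answer Question~\ref{q:main} for the following class.

\begin{definition}\label{def:ell}
The operator $A$ is \emph{elliptic at level $J$}, with constant $C_0\ge1$, if:
\begin{itemize}
\item[(E1)] $\norm{a(s)}\le C_0$ for all $s$, and $\norm{\sum_l g_la(s_l)}\le C_0h^{\tau-d/2}\sum_l|g_l|$ whenever the points $s_l$ lie in a cube of side $h\in[2^{-J},1]$ and $\sum_lg_lp(s_l)=0$ for all $p\in\Pol$;
\item[(E2)] $C_0^{-1}(K_0+\mu_JI)\preceq K+\mu_JI\preceq C_0(K_0+\mu_JI)$.
\end{itemize}
Here the rows may lie in $\R^n$ or in $\ell^2$. We call $A$ \emph{fully resolved} if, in addition,
\begin{itemize}
\item[(E3)] $n_J\le n<n_{J+1}$ and $\Sigma\succeq C_0^{-1}\mu_JI$.
\end{itemize}
\end{definition}

Condition (E1) says that the rows vary smoothly. Condition (E2) says that, down to the length scale $2^{-J}$, the model represents the same functions as $H^\tau$ at comparable cost. No stationarity is assumed, and the singular vectors of $A$ are unknown. A fully resolved $A$ has $\sigma_i^2\asymp i^{-\beta}$, so its condition number is of order $n^{\beta/2}$.

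Appendix~\ref{app:examples} verifies the following examples.
\begin{enumerate}
\item[(i)] If the kernel $\ip{a(s)}{a(t)}$ has a reproducing kernel Hilbert space equivalent to $H^\tau$, then $A$ is elliptic at every level. This includes Mat\'ern kernels. It also includes deep ReLU neural tangent kernels on a smoothly parametrized patch of the sphere, with $\tau=(d+1)/2$ \cite{BB,CX,HHLS}.
\item[(ii)] The restriction of such an $A$ to its top $n$ singular directions is fully resolved, in any orthonormal coordinates.
\item[(iii)] If the kernel of $A$ is uniformly within $\mu_J/2$ of a kernel in (i), then $A$ is elliptic at level $J$. This is the relevant condition for networks of finite width.
\item[(iv)] The ReLU features $1$, $s$, and $n^{-1/2}(s-\frac{i}{n-1})_+$, $1\le i\le n-2$, are fully resolved with $d=1$ and $\beta=4$.
\end{enumerate}

\subsection{Contributions}
All of our sampling distributions are fixed \emph{a priori}. Each individual point is uniform on $\Omega$, but points within a block are positively correlated.
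\begin{enumerate}
\item \textbf{Clustered blocks give RBK the optimal rate.} Theorem~\ref{thm:rbk} shows that $\alpha\asymp k/n$ for every fully resolved $A$. No sampling distribution does better, and DPP sampling is slower by a factor of order at least $(n/k)^{\beta-1}$.
\item \textbf{Widening the clusters removes the bias.} A fixed cluster distribution can produce a bias as large as the condition number (Example~\ref{ex:nogo}). Theorem~\ref{thm:anneal} converts a small weighted residual into an equally small ordinary residual, losing only a factor close to one.
\item \textbf{Inconsistent problems are solved at the information-theoretic limit.} Our main result, Theorem~\ref{thm:main}, uses $O(T)$ rows to achieve
\[
\E\norm{A(\hat x-x^*)}^2\le \frac{Cn}{T}\Big(\norm{r}^2+\varsigma^2+e^{-cT/n}\norm{A(x_0-x^*)}^2\Big).
\]
The bound contains no condition number, bias term, or logarithmic factor.
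\item \textbf{The same scheme trains models without inner linear solves.} Its last iterate attains minimax rates for kernel regression in one pass (Corollary~\ref{cor:minimax}). In the noiseless case the optimal rate persists for nonlinear models whose Jacobians stay elliptic (Theorem~\ref{thm:nonlinear}).
\end{enumerate}

\subsection{Related Works}
The strongest general rates for block Kaczmarz use DPP sampling or a randomized transform that imitates it \cite{MDK,DY,DNRY,GHL}. For $\sigma_i^2\asymp i^{-\beta}$, the accelerated bound of \cite{DNRY} for consistent systems is about $(n/k)^{(\beta+1)/2}$ iterations per digit, compared with $n/k$ here. Those results apply to arbitrary matrices, while ours use the geometry of the row indices. On the basis of DPP theory, \cite{GHL2} suggests negatively correlated minibatches for natural gradient methods. For elliptic data, we find that positive correlations are polynomially faster.

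Tail-averaged Kaczmarz reaches $x^*$ at a rate that depends on the conditioning \cite{EGW}, and the averaging step in our proof follows the standard approach of \cite{PJ,Jain}. With full knowledge of $A$, $O(n/\epsilon)$ labels suffice for relative error $\epsilon$ \cite{CP}. Optimal Monte Carlo approximation is likewise known when the singular functions are given \cite{Krieg}. For one-pass stochastic gradient descent (SGD) with independent rows, the rates for rough targets fall short of the minimax rates \cite{PRB}.

The use of locality is classical. Multilevel norm equivalences underlie optimal preconditioners \cite{BPX,Oswald} and randomized Schwarz methods \cite{GO}. Finite differences and local solves are known to precondition kernel systems on a fixed point set \cite{DLR,BLB,SCA}, and Sobolev losses have been used to alter the frequency bias of neural networks \cite{YYT}. Theorem~\ref{thm:rbk} and the first two steps of Lemma~\ref{lem:weights} are in this tradition. The determinant identity behind our filters also underlies volume sampling \cite{DWH}.

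Preconditioning an inconsistent problem from the left changes its solution. To our knowledge, the new ingredient here is the annealing argument that undoes this change, together with the optimal bounds it yields. It runs from fine scales to coarse ones, in the opposite direction to cascadic multigrid \cite{BD}.

\section{Overview of the Analysis}\label{sec:overview}
Fix a smooth function $\phi\ge0$ that is positive exactly on $(-1,1)^d$ and whose integer translates sum to one. The \emph{windows} of level $i\ge1$ are $\phi_{i,z}(s)=\phi(2^is-z)$ for $z\in\{0,\dots,2^i\}^d$. They sum to one on $\Omega$. Level $0$ has the single window $\phi_{0,0}=1$. A \emph{cluster of depth $j$} is drawn in three steps:
\begin{enumerate}
\item \textit{Choose} a level $i\in\{0,\dots,j\}$ with probability $\pi_i$ proportional to $n_i$.
\item \textit{Choose} a window of that level with probability $\int_\Omega\phi_{i,z}$.
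\item \textit{Sample} $s_1,\dots,s_q$ independently from the probability measure on $\Omega$ proportional to $\phi_{i,z}$.
\end{enumerate}

Each cluster carries a \emph{filter} $g\in\R^q$, which acts on functions by $g(f)=\sum_lg_lf(s_l)$. At level $0$ we take $g(f)=f(s_1)$. At the other levels, let $p_1,\dots,p_{q-1}$ be an orthonormal basis of $\Pol$ for the measure in step 3, and take the generalized finite difference
\begin{equation}\label{eq:filter}
g(f)=\frac1{\sqrt{q!}}\det\big[\,p_1(s_l)\ \cdots\ p_{q-1}(s_l)\ \ f(s_l)\,\big]_{l=1}^q .
\end{equation}
Conditionally on the level $i$, we have $\E\,g(f)^2=\ip{f}{E_if}$ (Lemma~\ref{lem:filter}). Here $E_0=I$, and for $i\ge1$ the self-adjoint operator $E_i$ is defined by
\begin{equation}\label{eq:E}
\ip{f}{E_if}=\sum_z\ \min_{p\in\Pol}\int_\Omega\phi_{i,z}\,(f-p)^2,\qquad\text{so that}\quad 0\preceq E_i\preceq I .
\end{equation}
Combine the levels by setting
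\[
W_0=I,\qquad W_j=\gamma W_{j-1}+(1-\gamma)E_j .
\]
A \emph{weight of depth $j\ge1$} is any convex combination of $W_j$ and $W_{j-1}$. The only weight of depth $0$ is $I$. Each weight of depth $j$ has the form $W=\sum_{i\le j}w_iE_i$ with $\sum_i w_i=1$ and $0\le w_i\le\gamma^{j-i-1}$.

A \emph{filtered step} with weight $W$ and step size $\eta$ draws a cluster of depth $j$, sets $\tilde g=\sqrt{w_i/\pi_i}\,g$, and updates
\begin{equation}\label{eq:step}
x\leftarrow x+\eta\,(\tilde y-\tilde a^\top x)\,\tilde a,\qquad \tilde a=A_S^\top\tilde g,\quad \tilde y=\tilde g^\top y_S .
\end{equation}
This is the iteration \eqref{eq:rbk} with the mass matrix $M=\eta\tilde g\tilde g^\top$, which depends on the sampled points but not on $A$. Its mean increment is $\eta A^*Wf$, where $f=b-Ax$. As in \cite{GHL}, it therefore targets a weighted solution
\[
x^W\in\operatorname*{argmin}_x\norm{b-Ax}_W^2 .
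\]

Two properties of the weights drive the analysis. The first is $W\asymp\mu_j(K+\mu_jI)^{-1}$, which makes the weighted problem well conditioned when $j=J$. The second controls what happens when the weight changes. By Lemma~\ref{lem:data}, there is a constant $\Gamma$ such that every weight of depth $j\le J$ satisfies
\begin{equation}\label{eq:Gamma}
\norm{\tilde a}^2\le\Gamma\mu_jn_j
\qquad\text{and, if $j\ge1$,}\qquad
W_{j-1}-W_j\preceq\frac{\Gamma}{\mu_j}\,W(K+\mu_JI)W .
\end{equation}
We fix this $\Gamma$ throughout.

To first order, a filtered step lowers $\norm{f}_W^2$ by $2\eta\ip{f}{WKWf}$ on average. By \eqref{eq:Gamma}, moving the weight slightly toward the identity raises $\norm f_W^2$ by a multiple of the \emph{same} quadratic form, plus a small remainder. If we do both at matched speeds, the two terms cancel. The weight can thus be carried all the way to $W_0=I$ while the loss barely grows.

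\section{RBK with Clustered Blocks}
We first leave the iteration \eqref{eq:rbk} as it is and change only the sampling.

\begin{theorem}\label{thm:rbk}
Let $A$ be fully resolved, let $k\le n$ be a multiple of $q$, and let each block consist of $k/q$ independent clusters of depth $J$. Then RBK, and ReBlocK with any $\lambda\le\mu_Jn/k$, satisfy $\alpha\ge ck/n$.
\end{theorem}

Consistent problems thus need $O(n)$ rows per digit, for every such block size. The sampling distribution depends only on $d$, $n$, and $\nu$, so RBK requires no tuning beyond an upper bound on $\tau$. The proof is in Appendix~\ref{app:rbk}. The next result, proved in Appendix~\ref{app:limits}, gives the benchmarks for this section and the next.

\begin{proposition}\label{prop:limits}
Let $A$ be fully resolved.
\begin{enumerate}
\item[(a)] Every distribution on blocks of $k$ rows has $\alpha\le k/n$.
\item[(b)] RBK with block density proportional to $\det(A_SA_S^\top)$ has $\alpha\le C(k/n)^\beta$ for $k\le n/2$.
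\item[(c)] Suppose that $b=Ax^*$ and the label noise is Gaussian. Any algorithm that knows $A$ and adaptively queries $T$ labels has $\sup_{x^*}\E\norm{A(\hat x-x^*)}^2\ge c\,\varsigma^2n/T$.
\end{enumerate}
\end{proposition}

For the ReLU features in (iv) and a fixed block size, clustering reduces the number of rows per digit from order $n^4$ to order $n$. Nearly singular blocks, which cause the failures observed in \cite{GHL}, are the source of this gain: differences of nearly parallel rows expose the small singular directions.

For inconsistent problems, however, the weight that provides this speed can give a useless solution.

\begin{example}[No-go for a fixed weight]\label{ex:nogo}
There are fully resolved problems, with $C_0$ independent of $n$, such that $\norm r\le\norm b=1$ but
\[
\norm{A(x^{W_J}-x^*)}\ge c\,n^{\beta/2}-1 .
\]
\end{example}

In the construction (Appendix~\ref{app:rbk}), a smooth feature carries a tiny oscillation that also appears in $b$. The weighted loss rewards matching the oscillation and hardly penalizes the large smooth error that results.

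\section{Robustness through Annealing}
Algorithm~\ref{alg:anneal} implements the cancellation described in Section~\ref{sec:overview}. As it proceeds, the clusters widen, the weight moves to the identity, and the stages become geometrically shorter.

\begin{algorithm}[ht]
\caption{Annealed filtered iteration}\label{alg:anneal}
\begin{algorithmic}
\STATE \textbf{Input:} Initial guess $x$, starting depth $j_0$, tolerance $\epsilon\in(0,1]$
\FOR{$j=j_0,j_0-1,\dots,1$}
\STATE $T_j=\lceil\sqrt{n_jn_{j_0}}/\epsilon\rceil$ and $\eta_j=\Gamma/(2\mu_jT_j)$
\FOR{$t=1,\dots,T_j$}
\STATE Take a filtered step \eqref{eq:step} with weight $(1-t/T_j)W_j+(t/T_j)W_{j-1}$ and step size $\eta_j$
\ENDFOR
\ENDFOR
\STATE \textbf{Return} the last iterate $\hat x$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:anneal}
Let $A$ be elliptic at level $J$ and let $j_0\le J$. For every $b\in L^2$ and every initial guess $x$, Algorithm~\ref{alg:anneal} reads at most $Cn_{j_0}/\epsilon$ rows, and
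\[
\E\norm{b-A\hat x}^2\le\Big(1+C\epsilon+C\frac{\mu_J}{\mu_{j_0}}\Big)\norm{b-Ax}_{W_{j_0}}^2+C\epsilon\varsigma^2 .
\]
\end{theorem}

The left side is the ordinary loss. The right side involves the weighted loss, which at the same point can be smaller by a factor of order $n_{j_0}^{\beta}$.

Since $W_j\preceq I$, the minimum of each weighted loss is at most $\norm r^2$. It therefore suffices to minimize a well-chosen weighted loss and then anneal, as in Algorithm~\ref{alg:main}.

\begin{algorithm}[ht]
\caption{Least squares without preprocessing}\label{alg:main}
\begin{algorithmic}
\STATE \textbf{Input:} Initial guess $x_0$, integer budget $T\ge n$
\STATE Set $\epsilon=n/T$. Let $j\ge0$ be the largest index with $\mu_J\le\epsilon\mu_j$, or $j=0$ if there is none.
\STATE \textit{Burn in:} take $T$ filtered steps with weight $W_J$ and step size $1/(\Gamma\mu_Jn_J)$.
\STATE \textit{Average:} take $2T$ further filtered steps with weight $W_j$ and step size $1/(\Gamma\mu_jn_j)$, and let $\overline x$ be the mean of the last $T$ iterates.
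\STATE \textit{Anneal:} run Algorithm~\ref{alg:anneal} from $\overline x$ with starting depth $j$ and tolerance $\epsilon$.
\STATE \textbf{Return} its output $\hat x$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Let $A$ be fully resolved. For every $b\in L^2$, every $x_0$, and every $T\ge n$, Algorithm~\ref{alg:main} reads at most $CT$ rows, and
\[
\E\norm{A(\hat x-x^*)}^2\le \frac{Cn}{T}\Big(\norm{r}^2+\varsigma^2+e^{-cT/n}\norm{A(x_0-x^*)}^2\Big).
\]
\end{theorem}

Together with Proposition~\ref{prop:limits}(c), this answers Question~\ref{q:main} for fully resolved data. Preprocessing and extra memory cannot improve the leading term by more than a constant factor in the worst case.

Theorem~\ref{thm:anneal} needs no lower bound on the singular values. It therefore also applies to infinitely wide models, where $\alpha=0$.

\begin{corollary}\label{cor:minimax}
Let $A$ be elliptic at every level with the same constant. Suppose that $\varsigma\le1$ and $\norm b_{H^\rho}\le1$ for some $0<\rho\le\tau$. For every $T\ge1$ there is a choice of $j_0$ and $\epsilon$ for which Algorithm~\ref{alg:anneal}, started at $x=0$, reads at most $CT$ rows and achieves
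\[
\E\norm{b-A\hat x}^2\le C\Big(T^{-2\rho/d}+(\varsigma^2/T)^{2\rho/(2\rho+d)}\Big).
\]
\end{corollary}

The two terms are the classical optimal rates for recovery from $T$ exact and $T$ noisy function values, respectively \cite{Novak,Stone}. For $\rho=\tau$ and $\varsigma=0$ the bound is $CT^{-\beta}$. By comparison, constant-step SGD with independent rows has mean residual $(I-\eta K)^Tb$, so its worst-case squared error is at least of order $1/T$. The results of this section are proved in Appendix~\ref{app:anneal}.

\subsection{Implementation Details}
A filtered step forms one linear combination of $q$ rows, so it costs $O(n)$ operations and factorizes no part of $A$. The polynomials in \eqref{eq:filter} are needed for only $3^d$ window shapes. The sample points do not depend on the iterates, so any number of clusters can be fetched together. Besides the current block, Algorithm~\ref{alg:anneal} stores one vector and Algorithm~\ref{alg:main} stores two. The schedules require $\tau$ and an upper bound on $C_0$.

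\section{Natural Gradient Optimization}
Now let $u_\theta$ be a nonlinear model, and consider minimizing $\norm{b-u_\theta}^2$. Natural gradient descent solves an instance of \eqref{eq:ls} at each iterate, and \cite{GHL} leaves open how many inner iterations to spend on it. The proof of Theorem~\ref{thm:anneal} never compares the operators $A$ used at different steps. We can therefore update $\theta$ after every cluster:
\begin{equation}\label{eq:nlstep}
\theta\leftarrow\theta+\eta\;\tilde g(b-u_\theta)\;\tilde g(\nabla_\theta u_\theta).
\end{equation}
Each update takes one backward pass through the model.

Assume that $\theta\mapsto u_\theta$ is continuously differentiable into the bounded functions on $\Omega$, with Jacobian $A_\theta$. Write $\norm f_\star^2=\ip{f}{(K_0+\mu_JI)^{-1}f}$, which is at most $\norm f_{H^\tau}^2$.

\begin{theorem}\label{thm:nonlinear}
There are constants $c$ and $C$ with the following property. Let $\varsigma=0$ and $\norm{b-u_{\theta_0}}_\star\le R$. Suppose that on the ball $\norm{\theta-\theta_0}\le CR$, every $A_\theta$ is elliptic at level $J$ with constant $C_0$, and
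\[
\norm{(A_\theta-A_{\theta'})x}_\star\le L\norm{\theta-\theta'}\norm x .
\]
Run Algorithm~\ref{alg:anneal} from $\theta_0$ with the step \eqref{eq:nlstep}, $j_0=J$, and $\epsilon=c/(1+LR)$. It reads at most $C(1+LR)n_J$ rows, and with probability at least $9/10$ its output satisfies
\[
\norm{b-u_{\hat\theta}}\le CR\,n_J^{-\tau/d}.
\]
\end{theorem}

The tangent kernel need not be nearly constant during training, as long as it stays elliptic. We do not verify these hypotheses for trained networks. The proof is in Appendix~\ref{app:anneal}.

\section{Conclusions}
For elliptic data, sampling rows in clusters removes the dependence on the condition number, and widening the clusters over time removes the resulting bias. Together they give a row-access solver with linear memory and no preprocessing that attains the best possible statistical rate.

The results have three main limitations. The algorithms must choose their sample points. The constants and the cluster size grow with $d$ and $\tau$, so the guarantees are most relevant for low-dimensional inputs. Finally, exponentially decaying spectra, as expected for the $\tanh$ networks in \cite{GHL}, are not covered with uniform constants. Extending \eqref{eq:Gamma} to such spectra and to high-dimensional densities remains open, and the algorithms have not been tested numerically.

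\appendix
\section{Helpful Lemmas}
Lemma~\ref{lem:filter} computes the moments of a filtered step. Lemma~\ref{lem:weights} compares the weights with the Sobolev kernel, and Lemma~\ref{lem:ladder} compares them with each other. Lemma~\ref{lem:data} transfers these facts to $A$.

\begin{lemma}[Moments]\label{lem:filter}
For any weight $W$, we have $\sum_l|\tilde g_l|\le C$. Moreover, with $f=b-Ax$,
\[
\E(\tilde y-\tilde a^\top x)^2=\norm f_W^2+\varsigma^2,\qquad
\E[(\tilde y-\tilde a^\top x)\tilde a]=A^*Wf,\qquad
\E[\tilde a\tilde a^\top]=A^*WA .
\]
\end{lemma}
\begin{proof}
Andr\'eief's identity states that for independent, identically distributed points $s_1,\dots,s_m$ and square-integrable functions $f_1,\dots,f_m$, the expectation of $\det[f_i(s_l)]^2$ is $m!$ times the Gram determinant of the $f_i$.

Condition on a window of level $i\ge1$. The identity shows that $\E\,g(f)^2$ is the squared distance from $f$ to $\Pol$ in the normalized window measure. Averaging over the windows gives \eqref{eq:E}. Applied to the cofactors in \eqref{eq:filter}, the identity also gives $\E g_l^2=(q-1)!/q!=1/q$. Level $0$ is immediate.

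Averaging over levels yields $\E\,\tilde g(f)^2=\norm f_W^2$ and $\E\sum_l\tilde g_l^2=\sum_iw_i=1$. The three formulas follow by polarization and the independence of the noise.

Up to translation and dilation, there are finitely many window measures. Hence the $p_l$ are uniformly bounded on their windows, and $\sum_l|g_l|\le C$. Finally, $\pi_i\ge n_i/(2n_j)$, so
\begin{equation}\label{eq:ratio}
\frac{w_i}{\pi_i}\le C\,\frac{\mu_jn_j}{\mu_in_i}\le C ,
\end{equation}
where the last step uses $\beta>1$.
\end{proof}

\begin{lemma}[Size of the weights]\label{lem:weights}
Let $W$ be a weight of depth $j$ and let $B=K_0/\mu_j$. Then
\[
I\preceq W^{-1}\preceq I+CB\qquad\text{and}\qquad W^{-1}\succeq c\,(I+B).
\]
\end{lemma}
The coefficient of $I$ in the upper bound is exactly one. Lemma~\ref{lem:ladder} depends on this, and a spectral equivalence alone would not suffice.

\begin{proof}
The claims are equivalent to $(I+CB)^{-1}\preceq W\preceq I$ and $W\preceq C(I+B)^{-1}$. These are preserved by convex combinations, and replacing $\mu_j$ by $\mu_{j-1}$ changes only the constants. They are clear for $W_0=I$, since $K_0\preceq I$. We may therefore take $W=W_j$ with $j\ge1$. Then $W_j\preceq I$ and
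\begin{equation}\label{eq:Wsum}
W_j\asymp\mu_j\sum_{i=0}^j\mu_i^{-1}E_i .
\end{equation}

\emph{Step 1: upper bound on $W_j$.} Extend $u\in H^\tau$ to $\R^d$ with minimal norm and split it at frequency $2^i$. For the high-frequency part, use $E_i\preceq I$. For the low-frequency part, use the Bramble--Hilbert lemma on each window: on a cube of side $h$, the $L^2$ distance from a function to $\Pol$ is at most $Ch^\nu$ times the $L^2$ norm of its derivatives of order $\nu$. The windows have bounded overlap, so for $i\ge1$,
\[
\ip{u}{E_iu}\le C\int\min\{1,|2^{-i}\xi|^{2\nu}\}\,|\hat u|^2 .
\]
Because $\nu>\tau$, we have $\sum_{i\ge1}\mu_i^{-1}\min\{1,|2^{-i}\xi|^{2\nu}\}\le C(1+|\xi|^2)^\tau$. Thus \eqref{eq:Wsum} gives $\norm u_{W_j}^2\le C\mu_j\norm u_{H^\tau}^2$. For every $f\in L^2$, it follows that
\begin{equation}\label{eq:jackson}
\norm f_{W_j}\le\norm{f-u}+C\sqrt{\mu_j}\,\norm u_{H^\tau}.
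\end{equation}
By \eqref{eq:K0}, $W_j\preceq C(I+B)^{-1}$.

\emph{Step 2: lower bound up to a constant.} For $i\ge1$, let $p_{i,z}$ be the minimizers in \eqref{eq:E} and let $\Pi_i=I-E_i$. Then
\[
\Pi_if=\sum_z\phi_{i,z}\,p_{i,z},\qquad \ip{f}{\Pi_if}=\sum_z\int_\Omega\phi_{i,z}\,p_{i,z}^2 .
\]
For functions on $\R^d$, define $[v]_i^2=\int(1+|2^{-i}\xi|^{2\nu})|\hat v|^2$. This is an integral of squares of $v$ and its derivatives. Hence $[\sum_z v_z]_i^2\le C\sum_z[v_z]_i^2$ whenever the supports have bounded overlap.

Let $\psi$ be either $\phi_{i,z}$ or a product $\phi_{i,z}\phi_{i-1,z'}$ that does not vanish identically on $\Omega$. After translation and dilation, there are finitely many possibilities for $\psi$ and the part of its support in $\Omega$. Equivalence of norms on $\Pol$ therefore gives
\begin{equation}\label{eq:local}
[\psi p]_i^2\le C\int_\Omega\psi\,p^2\qquad(p\in\Pol).
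\end{equation}
Since $(1+|\xi|^2)^\tau\le C\mu_i^{-1}(1+|2^{-i}\xi|^{2\nu})$, we obtain $\norm{\Pi_if}_{H^\tau}^2\le C\mu_i^{-1}\ip{f}{\Pi_if}$. Combining this with $\ip{f}{\Pi_if}\le\norm f_{K_0}\norm{\Pi_if}_{H^\tau}$ gives
\begin{equation}\label{eq:Pi}
\Pi_i\preceq CK_0/\mu_i .
\end{equation}

Next, set $v_1=\sum_z\phi_{1,z}p_{1,z}$. For $i\ge2$, set
\[
v_i=\sum_{z,z'}\phi_{i,z}\phi_{i-1,z'}\,(p_{i,z}-p_{i-1,z'}),
\]
where the sum runs over the products allowed in \eqref{eq:local}. On $\Omega$ we have $v_i=\Pi_if-\Pi_{i-1}f$, and so $\sum_{i\le j}v_i=\Pi_jf$. Using \eqref{eq:local} and $(p-p')^2\le2(f-p)^2+2(f-p')^2$, we get
\[
[v_i]_i^2\le C\ip{f}{(E_i+E_{i-1})f}.
\]
This also holds for $i=1$, because $E_0=I$.

Put $\omega_i(\xi)=\mu_i^{-1}(1+|2^{-i}\xi|^{2\nu})$. Since $0<\tau<\nu$, we have $\sum_{i\ge1}\omega_i(\xi)^{-1}\le C(1+|\xi|^2)^{-\tau}$. The Cauchy--Schwarz inequality at each frequency, followed by \eqref{eq:Wsum}, gives
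\begin{equation}\label{eq:bernstein}
\norm{\Pi_jf}_{H^\tau}^2\le C\sum_{i=1}^j\mu_i^{-1}[v_i]_i^2\le C\mu_j^{-1}\norm f_{W_j}^2 .
\end{equation}
Also $\norm{f-\Pi_jf}^2\le\ip f{E_jf}\le C\norm f_{W_j}^2$. Taking $u=\Pi_jf$ in \eqref{eq:K0} shows that $W_j^{-1}\preceq C(I+B)$.

\emph{Step 3: the exact coefficient.} Let $G=I-W_j=\sum_{i=1}^jw_i\Pi_i$. Then $0\preceq G\preceq I$, and \eqref{eq:Pi} gives $G^2\preceq G\preceq CB$.

By \eqref{eq:bernstein} and \eqref{eq:jackson}, the operators $\Pi_i$ are uniformly bounded on $H^\tau$, and hence so is $G$. The first formula in \eqref{eq:K0} then gives $GBG\preceq CB$. Finally, the identity $1/(1-t)=1+t+t^2/(1-t)$ and Step 2 yield
\[
W_j^{-1}=I+G+GW_j^{-1}G\preceq I+G+C(G^2+GBG)\preceq I+CB .\qedhere
\]
\end{proof}

\begin{lemma}[Changing the weight]\label{lem:ladder}
Let $W$ and $W'$ be weights of depth $j\ge1$, and let $B=K_0/\mu_j$. Then $W'\preceq CW$ and $\pm(W'-W)\preceq C\,WBW$. In particular, $W_{j-1}-W_j\preceq C\,WBW$.
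\end{lemma}
\begin{proof}
The first claim is immediate from Lemma~\ref{lem:weights}. Let $Y=W^{-1}-W'^{-1}$. That lemma gives $\pm Y\preceq CB$, so $|\ip{Yv}{h}|\le C\norm v_B\norm h_B$ for all $v,h$. Since $W'^{-1}\succeq cB$,
\[
\ip{Yv}{W'Yv}=\sup_h\big\{2\ip{Yv}{h}-\ip{h}{W'^{-1}h}\big\}\le C\norm v_B^2 .
\]
Thus $0\preceq YW'Y\preceq CB$. The resolvent identity $W'-W=W(Y+YW'Y)W$ proves the second claim. For the third, apply it with $W'=W_{j-1}$ and with $W'=W_j$, and subtract.
\end{proof}

\begin{lemma}[Consequences for the data]\label{lem:data}
Let $A$ be elliptic at level $J$, let $W$ be a weight of depth $j\le J$, and put $H=A^*WA$. Then \eqref{eq:Gamma} holds for a constant $\Gamma$, and $H\preceq C\mu_jI$. If $A$ is fully resolved, then also
\[
H\succeq c\mu_JI,\qquad \sup_s a(s)^\top\Sigma^{-1}a(s)\le Cn,\qquad \tilde a^\top H^{-1}\tilde a\le Cn .
\]
\end{lemma}
\begin{proof}
A filter of level $i\ge1$ annihilates $\Pol$ and is supported in a cube of side $2^{1-i}$. Thus (E1) gives $\norm{A_S^\top g}^2\le C\mu_in_i$, which also holds for $i=0$. Together with \eqref{eq:ratio}, this proves the first part of \eqref{eq:Gamma}. The second part follows from Lemma~\ref{lem:ladder} and (E2).

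Since $\mu_j\ge\mu_J$, (E2) implies $K+\mu_jI\asymp K_0+\mu_jI$. Lemma~\ref{lem:weights} then gives $W\asymp\mu_j(K+\mu_jI)^{-1}$, so
\[
H\asymp\mu_j\Sigma(\Sigma+\mu_jI)^{-1}.
\]
This proves the upper bound on $H$. Under (E3), it also proves the lower bound and shows that $H^{-1}\preceq C(\Sigma^{-1}+\mu_j^{-1}I)$.

Now fix $s\in\Omega$. Let $t$ range over the cube of side $2^{-J}/(2\nu)$ that has a corner at the origin and points from $s$ toward the center of $\Omega$. The points $s+lt$, $0\le l\le\nu$, lie in $\Omega$, and the $\nu$th difference along them annihilates $\Pol$. By (E1),
\[
|a(s)^\top x|\le C\sqrt{\mu_Jn_J}\,\norm x+C\sum_{l=1}^\nu|a(s+lt)^\top x| .
\]
Square, average over $t$, and use (E3). This gives
\[
(a(s)^\top x)^2\le Cn_J(\mu_J\norm x^2+\norm{Ax}^2)\le Cn\norm{Ax}^2,
\]
which is the bound on $a(s)^\top\Sigma^{-1}a(s)$. Since $\sum_l|\tilde g_l|\le C$, we also have $\tilde a^\top\Sigma^{-1}\tilde a\le Cn$. The last claim now follows from $\norm{\tilde a}^2/\mu_j\le\Gamma n_j\le\Gamma n$.
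\end{proof}

\section{Proofs for RBK with Clustered Blocks}\label{app:rbk}
\begin{proof}[Proof of Theorem~\ref{thm:rbk}]
For every $e\in\R^n$ and $\lambda\ge0$,
\[
e^\top P(S)e=\sup_{w\in\R^k}\big\{2w^\top A_Se-\norm{A_S^\top w}^2-\lambda k\norm w^2\big\}.
\]
Let $\ell=k/q$ and $H=A^*W_JA$. On each cluster, choose $w=(\eta/\ell)(\tilde a^\top e)\tilde g$, where $\tilde g$ and $\tilde a$ are formed with the weight $W_J$. Lemmas~\ref{lem:filter} and~\ref{lem:data} and the independence of the clusters give
\begin{gather*}
\E\,w^\top A_Se=\eta\norm e_H^2,\qquad \lambda k\,\E\norm w^2\le C\lambda\eta^2\norm e_H^2,\\
\E\norm{A_S^\top w}^2\le\eta^2\Big(\norm{He}^2+\frac{\Gamma\mu_Jn_J}{\ell}\norm e_H^2\Big).
\end{gather*}
Using $H\preceq C\mu_JI$, $k\le n$, and $\lambda\le\mu_Jn/k$, we obtain
\[
\overline P\succeq(2\eta-C\eta^2\mu_Jn/k)H .
\]
Take $\eta=k/(C\mu_Jn)$ and use $H\succeq c\mu_JI$.
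\end{proof}

\begin{proof}[Construction for Example~\ref{ex:nogo}]
Let $A_0$ be fully resolved, with rows $a_0(s)$ and top right singular vector $v$. For $\chi:\Omega\to\{\pm1\}$, set
\[
b=\chi,\qquad a(s)=a_0(s)+\delta\chi(s)v,\qquad \delta=\tfrac12\sqrt{\mu_J/C_0}.
\]
Each row moves by $\delta$, so (E1)--(E3) persist with a larger constant independent of $n$ and $\chi$.

Let $\chi$ oscillate faster and faster, so that it converges weakly to zero. Both $A_0$ and $I-W_J$ have finite rank. Therefore
\[
A^*W_JA\to H_\infty:=A_0^*W_JA_0+\delta^2vv^\top,\qquad A^*W_Jb\to\delta v,\qquad A^*A\to A_0^*A_0+\delta^2vv^\top .
\]
Since $H_\infty\asymp\mu_JI$, we get $v^\top x^{W_J}\to\delta\,v^\top H_\infty^{-1}v\ge c\mu_J^{-1/2}$. The top singular value of $A_0$ is of order one, so eventually $\norm{Ax^{W_J}}\ge cn^{\beta/2}$. On the other hand, $\norm{Ax^*}\le\norm b=1$.
\end{proof}

\section{Proofs of the Annealing Theorems}\label{app:anneal}
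\begin{proof}[Proof of Theorem~\ref{thm:anneal}]
Consider one step of stage $j$, with residual $f=b-Ax$, weight $W$, and increment $\Delta$. The previous weight is $W^-=W-(W_{j-1}-W_j)/T_j$, which also has depth $j$. By \eqref{eq:Gamma}, the choice of $\eta_j$, and $W^2\preceq W$,
\begin{equation}\label{eq:up}
\norm f_W^2\le\norm f_{W^-}^2+2\eta_j\norm{A^*Wf}^2+2\eta_j\mu_J\norm f_W^2 .
\end{equation}
Conditionally on the past, Lemma~\ref{lem:filter} and \eqref{eq:Gamma} give
\begin{equation}\label{eq:Delta}
\E\Delta=\eta_jA^*Wf,\qquad \E\norm\Delta^2\le\eta_j^2\,\Gamma\mu_jn_j\big(\norm f_W^2+\varsigma^2\big).
\end{equation}
Since $A^*WA\preceq C\mu_jI$, expanding the square yields
\begin{equation}\label{eq:down}
\E\norm{f-A\Delta}_W^2\le\norm f_W^2-2\eta_j\norm{A^*Wf}^2+\frac{Cn_j}{T_j^2}\big(\norm f_W^2+\varsigma^2\big).
\end{equation}
Insert \eqref{eq:up} into the first term on the right of \eqref{eq:down}. The gradient terms cancel. Using $W\preceq CW^-$ in the remaining terms, we obtain
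\begin{equation}\label{eq:onestep}
\E\norm{f-A\Delta}_W^2\le\Big(1+\frac{C\mu_J}{\mu_jT_j}+\frac{Cn_j}{T_j^2}\Big)\norm f_{W^-}^2+\frac{Cn_j}{T_j^2}\,\varsigma^2 .
\end{equation}

Each stage starts from the final weight of the preceding one. The initial weight is $W_{j_0}$ and the final weight is $I$. Stage $j$ has $T_j$ steps, and
\begin{equation}\label{eq:sums}
\sum_{j\le j_0}\frac{\mu_J}{\mu_j}\le C\frac{\mu_J}{\mu_{j_0}},\qquad
\sum_{j\le j_0}\frac{n_j}{T_j}\le\epsilon\sum_{j\le j_0}\sqrt{\frac{n_j}{n_{j_0}}}\le C\epsilon .
\end{equation}
Iterating \eqref{eq:onestep} therefore gives
\[
\E\norm{b-A\hat x}^2\le e^{C(\epsilon+\mu_J/\mu_{j_0})}\big(\norm{b-Ax}_{W_{j_0}}^2+C\epsilon\varsigma^2\big).
\]
This implies the stated bound, because $\epsilon+\mu_J/\mu_{j_0}\le2$. The number of rows is $q\sum_jT_j\le Cn_{j_0}/\epsilon$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put
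\[
V=\norm r^2+\varsigma^2,\qquad U=V+e^{-cT/n}\norm{A(x_0-x^*)}^2 .
\]
In the first two phases, $\eta\norm{\tilde a}^2\le1$. For any $u$, with $e=x-u$ and $e^+$ its value after the step, expanding the square in \eqref{eq:step} gives
\[
\norm{e^+}^2\le\norm e^2-\eta(\tilde a^\top e)^2+\eta(\tilde y-\tilde a^\top u)^2 .
\]
Let $H=A^*WA$. Whenever $\norm{b-Au}_W\le\norm r$, Lemma~\ref{lem:filter} implies
\begin{equation}\label{eq:basic}
\E\norm{e^+}^2\le\E\norm e^2-\eta\,\E\norm e_H^2+\eta V .
\end{equation}
Since $W\preceq I$, this applies to both $u=x^*$ and $u=x^W$.

\emph{Burn-in.} Here $H\succeq c\mu_JI$ and $\eta\mu_J\ge c/n$. Iterate \eqref{eq:basic} with $u=x^*$. The output $x'$ of this phase satisfies
\[
\E\norm{x'-x^*}^2\le e^{-cT/n}\norm{x_0-x^*}^2+CV/\mu_J\le CU/\mu_J ,
\]
where the last step uses (E3).

\emph{Averaging.} Now let $W=W_j$. Let $x_t$, $0\le t\le2T$, denote the iterates of this phase, starting from $x'$, and put $e_t=x_t-x^W$. For every $x$,
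\begin{equation}\label{eq:pyth}
\norm{b-Ax}_W^2=\norm{b-Ax^W}_W^2+\norm{x-x^W}_H^2 .
\end{equation}
Taking $x=x^*$ gives $\norm{x^*-x^W}_H^2\le\norm r^2$. Hence $\mu_J\E\norm{e_0}^2\le CU$.

By the choice of $j$, the ratio $\Lambda=\mu_j/\mu_J$ is at most $1/(\gamma\epsilon)$. Since $n_J/n_j=\Lambda^{1/\beta}$,
\begin{equation}\label{eq:time}
\eta T\mu_J=\frac{T}{\Gamma n_J}\,\Lambda^{1/\beta-1}\ge c\,\epsilon^{-1/\beta}\ge c .
\end{equation}
Summing \eqref{eq:basic} with $u=x^W$ therefore gives
\begin{equation}\label{eq:regret}
\sum_{t<2T}\E\norm{e_t}_H^2\le2TV+\E\norm{e_0}^2/\eta\le CTU .
\end{equation}

Write $e_{t+1}=(I-\eta H)e_t+\eta\zeta_t$, where $\zeta_t$ is $(\tilde y-\tilde a^\top x_t)\tilde a$ minus its conditional mean. By Lemma~\ref{lem:filter}, Lemma~\ref{lem:data}, and \eqref{eq:pyth},
\[
\E\norm{\zeta_t}_{H^{-1}}^2\le Cn\big(V+\E\norm{e_t}_H^2\big).
\]
Unrolling the recursion gives
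\[
\overline x-x^W=\frac1T\sum_{t=T+1}^{2T}(I-\eta H)^te_0+\frac1T\sum_{t<2T}G_t\zeta_t ,
\]
where $G_t$ is $\eta$ times a sum of distinct powers of $I-\eta H$. Since $0\prec\eta H\preceq I$, each $G_t$ commutes with $H$ and satisfies $0\preceq G_t\preceq H^{-1}$. The $\zeta_t$ are martingale differences, so the cross terms vanish and
\[
\E\norm{\overline x-x^W}_H^2\le\Big(\sup_{h\ge c\mu_J}he^{-2\eta Th}\Big)\E\norm{e_0}^2+\frac1{T^2}\sum_{t<2T}\E\norm{\zeta_t}_{H^{-1}}^2 .
\]
By \eqref{eq:regret}, the second term is at most $CnU/T=C\epsilon U$. For the first term, use $e^{-t}\le Ct^{-\beta}$, \eqref{eq:time}, and $\beta>1$:
\[
he^{-2\eta Th}\le C\mu_J\,(h/\mu_J)^{1-\beta}(\eta T\mu_J)^{-\beta}\le C\epsilon\mu_J .
\]
The first term is thus also at most $C\epsilon U$. By \eqref{eq:pyth},
\[
\E\norm{b-A\overline x}_{W_j}^2\le\norm r^2+C\epsilon U .
\]

\emph{Annealing.} If $j=0$, then $W_j=I$ and $\hat x=\overline x$. Otherwise $\mu_J/\mu_j\le\epsilon$, and we apply Theorem~\ref{thm:anneal} conditionally on $\overline x$. In both cases,
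\[
\E\norm{b-A\hat x}^2\le\norm r^2+C\epsilon U .
\]
Since $\norm{b-A\hat x}^2=\norm r^2+\norm{A(\hat x-x^*)}^2$, this is the claimed bound. The number of rows is at most $3qT+Cn_j/\epsilon\le CT$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:minimax}]
Let $j_0$ be the largest index with
\[
n_{j_0}\le\min\{T,(T/\varsigma^2)^{d/(2\rho+d)}\},
\]
and let $\epsilon=n_{j_0}/T$. In \eqref{eq:jackson}, take $u$ to be the part of a minimal extension of $b$ with frequencies below $2^{j_0}$. This gives $\norm b_{W_{j_0}}^2\le Cn_{j_0}^{-2\rho/d}$. Theorem~\ref{thm:anneal} then bounds the error by $C(n_{j_0}^{-2\rho/d}+\varsigma^2n_{j_0}/T)$, and the choice of $j_0$ gives the result.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nonlinear}]
Let $\Phi_t$ be the squared residual after step $t$, measured in the weight used at that step. Lemma~\ref{lem:weights} gives $\norm\cdot_W^2\le C\mu_j\norm\cdot_\star^2$ for weights of depth $j\le J$. In particular, $\Phi_0\le C_1\mu_JR^2$ for a constant $C_1\ge1$.

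Fix $D\ge C_1$, to be chosen below. Stop the process when it first leaves the ball or has $\Phi_t>D\mu_JR^2$. Let $Z_t$ be the stopped value of $\Phi_t$, replaced by zero from the stopping time onward if the process has left the ball.

Consider a step of stage $j$ before stopping, with $f=b-u_\theta$ and increment $\Delta$. Since $W\preceq CW^-$, we have $\norm f_W^2\le CD\mu_JR^2$. Suppose that $\theta+\Delta$ is in the ball. Condition (E2) gives $\norm{A_{\theta'}x}_\star\le C\norm x$ throughout the ball, so integration along the segment yields
\[
\norm{u_{\theta+\Delta}-u_\theta}_\star\le C\norm\Delta,\qquad
\norm{u_{\theta+\Delta}-u_\theta-A_\theta\Delta}_\star\le L\norm\Delta^2 .
\]
Expanding the square then gives
\[
Z_{t+1}\le\norm f_W^2-2\ip{A_\theta^*Wf}{\Delta}+C\mu_j(1+\sqrt D\,LR)\norm\Delta^2 .
\]
For $C$ large enough, the right side is at least $\norm{f-A_\theta\Delta}_W^2\ge0$. The inequality therefore also holds when the step leaves the ball.

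The bounds \eqref{eq:up} and \eqref{eq:Delta} hold with $A=A_\theta$. Combining them as before,
\[
\E[Z_{t+1}\mid\text{past}]\le\Big(1+\frac{C\mu_J}{\mu_jT_j}+\frac{C(1+\sqrt D\,LR)\,n_j}{T_j^2}\Big)Z_t .
\]
Take $\epsilon=D^{-1/2}/(1+LR)$. By \eqref{eq:sums}, the product of all these factors is at most a constant $C_2\ge1$ that is independent of $D$. Now fix $D=20C_1C_2$. By Markov's inequality, the process stops inside the ball with probability at most $1/20$.

It remains to bound the probability of leaving the ball. Before stopping, \eqref{eq:Delta} and $A_\theta^*WA_\theta\preceq C\mu_jI$ give the conditional bounds
\[
\norm{\E\Delta}\le\frac{CR}{T_j}\sqrt{\frac{\mu_J}{\mu_j}},\qquad \E\norm\Delta^2\le\frac{CR^2n_j}{T_j^2}.
\]
Summed over all steps, the drift is at most $CR$ and the martingale part has variance at most $CR^2$. These constants do not depend on the radius of the ball. By Doob's maximal inequality, the stopped process leaves the ball with probability at most $1/20$, once the radius is a large enough constant multiple of $R$.

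Thus with probability at least $9/10$ the process never stops. The final weight is $I$, so in that case $\norm{b-u_{\hat\theta}}^2\le D\mu_JR^2$. The row count is the one in Theorem~\ref{thm:anneal}.
\end{proof}

\section{Lower Bounds}\label{app:limits}
\begin{proof}[Proof of Proposition~\ref{prop:limits}]
(a) We have $n\alpha\le\operatorname{tr}\overline P\le k$.

(b) We use the known formula for the expected projection under DPP sampling \cite{MDK}, and recall its derivation in the continuous setting. Let $\mathsf e_k$ be the $k$th elementary symmetric polynomial in $\sigma_1^2,\dots,\sigma_n^2$. Let $\mathsf e_k'$ be the same polynomial with $\sigma_n^2$ omitted. The Cauchy--Binet and Andr\'eief identities give $\int_{\Omega^k}\det(A_SA_S^\top)=k!\,\mathsf e_k$. If $v$ is the last right singular vector, then
\[
\det\big(A_S(I-vv^\top)A_S^\top\big)=\det(A_SA_S^\top)\big(1-v^\top P(S)v\big).
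\]
Integrating gives $v^\top\overline Pv=1-\mathsf e_k'/\mathsf e_k=\sigma_n^2\mathsf e_{k-1}'/\mathsf e_k$. Moreover,
\[
k\,\mathsf e_k\ge\mathsf e_{k-1}\sum_{i\ge k}\sigma_i^2\ge k\,\mathsf e_{k-1}'\sigma_{2k}^2 .
\]
Hence $\alpha\le\sigma_n^2/\sigma_{2k}^2\le C(k/n)^\beta$.

(c) Assume $\varsigma>0$ and draw $x^*$ from $\mathcal N(0,t\Sigma^{-1})$. For any adaptive choice of the points $s_1,\dots,s_T$, the posterior of $\Sigma^{1/2}x^*$ is Gaussian with precision matrix
\[
Q=t^{-1}I+\varsigma^{-2}\sum_{l=1}^T\Sigma^{-1/2}a(s_l)a(s_l)^\top\Sigma^{-1/2}.
\]
By Lemma~\ref{lem:data}, $\operatorname{tr}Q\le n/t+CnT/\varsigma^2$. The Bayes risk is at least $\E\operatorname{tr}Q^{-1}$, and $\operatorname{tr}Q^{-1}\ge n^2/\operatorname{tr}Q$. Letting $t\to\infty$ proves the claim.
\end{proof}

\section{Verification of the Examples}\label{app:examples}
(i) Equivalence of the Hilbert space norms gives $K\asymp K_0$, which implies (E2). Since $\tau>d/2$, it also bounds $\norm{a(s)}$. For weights as in (E1), Taylor expansion shows that the measure $g=\sum_lg_l\delta_{s_l}$ satisfies $|\hat g(\xi)|\le C\min\{1,|h\xi|^\nu\}\sum_l|g_l|$. Therefore
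\[
\Big\|\sum_lg_la(s_l)\Big\|^2\le C\int|\hat g|^2(1+|\xi|^2)^{-\tau}\le Ch^{2\tau-d}\Big(\sum_l|g_l|\Big)^2 .
\]

(ii) Projecting the rows preserves (E1). Choose $J$ with $n_J\le n<n_{J+1}$. The truncation removes from $K$ a positive semidefinite operator of norm $\sigma_{n+1}^2\le C\mu_J$, and $\sigma_n^2\ge c\mu_J$. These facts give (E2) and (E3).

(iii) The perturbation changes $K$ by at most $\mu_J/2$ in operator norm. It changes the squared norms in (E1) by at most $\mu_J(\sum_l|g_l|)^2$, and $\mu_J\le h^{2\tau-d}$ for $h\ge2^{-J}$.

(iv) Here $\tau=2$, and the range of $A$ consists of the linear splines on a uniform grid. An interval of length $h\ge2^{-J}$ contains at most $Chn$ knots. The features with those knots vary by at most $hn^{-1/2}$ on the interval, and all other features are affine on it. This gives (E1).

The spline interpolant $Ax$ of $u\in H^2$ has $\norm x\le C\norm u_{H^2}$ and $\norm{Ax-u}\le Cn^{-2}\norm u_{H^2}$. Conversely, given $x$, spread each point mass of $(Ax)''$ uniformly over a centered interval of one grid length. This produces $u$ with $\norm u_{H^2}\le C\norm x$ and $\norm{Ax-u}\le Cn^{-2}\norm x$. By the first formula in \eqref{eq:K0}, these two statements give (E2).

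Finally, the entries of $x$ are the initial value of the spline, its initial slope, and $\sqrt n$ times its slope jumps. Expressing them through the nodal values gives $\norm x\le Cn^2\norm{Ax}$, which is (E3).

\begin{thebibliography}{99}\small
\bibitem{BLB} R. K. Beatson, W. A. Light, and S. Billings, \emph{Fast solution of the radial basis function interpolation equations: domain decomposition methods}, SIAM J. Sci. Comput., 22 (2001).
\bibitem{BB} A. Bietti and F. Bach, \emph{Deep equals shallow for ReLU networks in kernel regimes}, ICLR, 2021.
\bibitem{BD} F. A. Bornemann and P. Deuflhard, \emph{The cascadic multigrid method for elliptic problems}, Numer. Math., 75 (1996).
\bibitem{BPX} J. H. Bramble, J. E. Pasciak, and J. Xu, \emph{Parallel multilevel preconditioners}, Math. Comp., 55 (1990).
\bibitem{CX} L. Chen and S. Xu, \emph{Deep neural tangent kernel and Laplace kernel have the same RKHS}, ICLR, 2021.
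\bibitem{CP} X. Chen and E. Price, \emph{Active regression via linear-sample sparsification}, COLT, 2019.
\bibitem{DNRY} M. Derezi\'nski, D. Needell, E. Rebrova, and J. Yang, \emph{Randomized Kaczmarz methods with beyond-Krylov convergence}, arXiv:2501.11673.
\bibitem{DWH} M. Derezi\'nski, M. K. Warmuth, and D. Hsu, \emph{Unbiased estimators for random design regression}, J. Mach. Learn. Res., 23 (2022).
\bibitem{DY} M. Derezi\'nski and J. Yang, \emph{Solving dense linear systems faster than via preconditioning}, STOC, 2024.
\bibitem{DLR} N. Dyn, D. Levin, and S. Rippa, \emph{Numerical procedures for surface fitting of scattered data by radial functions}, SIAM J. Sci. Statist. Comput., 7 (1986).
\bibitem{ET} D. E. Edmunds and H. Triebel, \emph{Function Spaces, Entropy Numbers, Differential Operators}, Cambridge University Press, 1996.
\bibitem{EGW} E. N. Epperly, G. Goldshlager, and R. J. Webber, \emph{Randomized Kaczmarz with tail averaging}, arXiv:2411.19877.
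\bibitem{GHL} G. Goldshlager, J. Hu, and L. Lin, \emph{Worth their weight: randomized and regularized block Kaczmarz algorithms without preprocessing}, arXiv:2502.00882.
\bibitem{GHL2} G. Goldshlager, J. Hu, and L. Lin, \emph{A sketch-and-project analysis of subsampled natural gradient algorithms}, arXiv:2508.21022.
\bibitem{GO} M. Griebel and P. Oswald, \emph{Greedy and randomized versions of the multiplicative Schwarz method}, Linear Algebra Appl., 437 (2012).
\bibitem{HHLS} M. Haas, D. Holzm\"uller, U. von Luxburg, and I. Steinwart, \emph{Mind the spikes: benign overfitting of kernels and neural networks in fixed dimension}, NeurIPS, 2023.
\bibitem{Jain} P. Jain, S. M. Kakade, R. Kidambi, P. Netrapalli, and A. Sidford, \emph{Parallelizing stochastic gradient descent for least squares regression: mini-batching, averaging, and model misspecification}, J. Mach. Learn. Res., 18 (2018).
\bibitem{Krieg} D. Krieg, \emph{Optimal Monte Carlo methods for $L^2$-approximation}, Constr. Approx., 49 (2019).
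\bibitem{MDK} M. Mutn\'y, M. Derezi\'nski, and A. Krause, \emph{Convergence analysis of block coordinate algorithms with determinantal sampling}, AISTATS, 2020.
\bibitem{NT} D. Needell and J. A. Tropp, \emph{Paved with good intentions: analysis of a randomized block Kaczmarz method}, Linear Algebra Appl., 441 (2014).
\bibitem{Novak} E. Novak, \emph{Deterministic and Stochastic Error Bounds in Numerical Analysis}, Lecture Notes in Math. 1349, Springer, 1988.
\bibitem{Oswald} P. Oswald, \emph{Multilevel Finite Element Approximation}, Teubner, 1994.
\bibitem{PRB} L. Pillaud-Vivien, A. Rudi, and F. Bach, \emph{Statistical optimality of stochastic gradient descent on hard learning problems through multiple passes}, NeurIPS, 2018.
\bibitem{PJ} B. T. Polyak and A. B. Juditsky, \emph{Acceleration of stochastic approximation by averaging}, SIAM J. Control Optim., 30 (1992).
\bibitem{SCA} M. L. Stein, J. Chen, and M. Anitescu, \emph{Difference filter preconditioning for large covariance matrices}, SIAM J. Matrix Anal. Appl., 33 (2012).
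\bibitem{Stone} C. J. Stone, \emph{Optimal global rates of convergence for nonparametric regression}, Ann. Statist., 10 (1982).
\bibitem{YYT} A. Yu, Y. Yang, and A. Townsend, \emph{Tuning frequency bias in neural network training with nonuniform data}, ICLR, 2023.
\end{thebibliography}
\end{document}
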